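\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mb}{\mathbf}
\newcommand{\vp}{\varphi}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Diffusion approximation of Oja's online PCA]{A short proof of the diffusion approximation of Oja's online principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oja's algorithm computes principal components from a stream of samples. J.-G.~Liu and Z.~Liu proved that a family of stochastic differential equations (SDEs) on the Stiefel manifold approximates it to first order in the weak sense. We give a short proof of their theorem in three steps. First, completing a square shows that the iterates stay in a fixed ball. Second, we run the SDE independently of the algorithm, so that the mean square distance between the two bounds both variances. Finally, one application of Gronwall's inequality controls the mean and the mean square of their difference. No semigroup or flow is differentiated, and the test function needs only a Lipschitz gradient instead of four derivatives.
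\end{abstract}

\maketitle

\section{Introduction}

Principal component analysis (PCA) reduces the dimension of data by projecting them onto the leading eigenvectors of their covariance matrix. Online algorithms estimate these eigenvectors one sample at a time, without forming the matrix. This paper concerns the stochastic gradient ascent (SGA) method of Oja and Karhunen \cite{OK}.

Let $\mb x(1),\mb x(2),\dots$ be independent copies of a bounded random vector $\mb x\in\R^n$, and let $\mb A:=\E[\mb x\mb x^T]$. Given a learning rate $\eta>0$, the SGA method updates $p\le n$ vectors by
\begin{equation}\label{eq:SGA}
\mb w_j(k)=\mb w_j(k-1)+\eta\,y_j\Big[\mb x(k)-y_j\mb w_j(k-1)-2\sum_{i<j}y_i\mb w_i(k-1)\Big],\qquad j=1,\dots,p,
\end{equation}
where $y_i=\mb x(k)^T\mb w_i(k-1)$. The matrices $\mb W(k)=[\mb w_1(k),\dots,\mb w_p(k)]$ form a Markov chain, whose mean increment at $\mb W$ we write as $\eta\,\mb g(\mb W)$.

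The chain starts on the Stiefel manifold $O(n\times p)=\{\mb W:\mb W^T\mb W=\mb I_p\}$, but in general leaves it. Liu and Liu \cite{LL} compared it with diffusions $\mb X(t)$ that stay on the manifold, with drift $\mb g+O(\eta)$ and noise of size $\sqrt\eta$. Their main result \cite[Theorem 3.2]{LL} states that for $p=n$, $T>0$, $\vp\in C_b^4(\R^{n\times n})$ and small $\eta$,
\begin{equation}\label{eq:goal}
\sup_{\mb W(0)=\mb X(0)\in O(n),\ k\eta\le T}\big|\E\vp(\mb W(k))-\E\vp(\mb X(k\eta))\big|\le C_1\eta .
\end{equation}
Our goal is a simpler proof of \eqref{eq:goal}.

\subsection{Previous results}

Diffusion limits for the first component of Oja's algorithm were found in \cite{LWLZ}, and convergence of the mean ODE for all components was studied in \cite{LLode}. Weak approximation of stochastic gradient methods by SDEs with small noise was developed by Li, Tai and E \cite{LTE}. Feng, Li and Liu \cite{FLL} gave a semigroup treatment, which includes online PCA on the sphere.

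The proof of \eqref{eq:goal} in \cite{LL} follows \cite{FLL}. It bounds the iterates, and then bounds four derivatives of the discrete semigroup. It expands the discrete and the continuous semigroups over one step, and sums the local errors by a contraction argument.

Another route to first-order estimates passes through the mean ODE. Gess, Kassing and Rana \cite{GKR} use it for Riemannian stochastic gradient descent with $C^2$ test functions; see also \cite{BDE,Perko} for the Euclidean setting. They bound two derivatives of the ODE flow with respect to the initial point and then telescope along the chain. To obtain \eqref{eq:goal} in this way, one needs these bounds off the manifold, and a second comparison between the flow and the SDE.

Two earlier ideas are closest to our argument. In \cite[Remark 2.2]{FLL}, the first order is explained informally: the difference between the algorithm and its continuous model has size $\sqrt\eta$, but its mean has size $\eta$. Armbruster \cite{Arm} proved convergence of Markov processes to a mean-field ODE by expanding about the mean, which closes a system for the first two moments. Lemma \ref{lmm:indep} below is a version of his Lemma 2 for two random variables. What we add is the use of independence, which lets us compare the two random processes directly and through a single scalar quantity.

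\subsection{Main results}

First, we show that one step of \eqref{eq:SGA} increases the squared Frobenius norm by at most $\eta M^2$, where $M$ bounds $|\mb x|$. The same norm is estimated in \cite[Lemma 3.1]{LL}, with a bound exponential in $T$. Completing a square gives a linear bound in a few lines. See Lemma \ref{lmm:stability}.

Second, for a random matrix $\mb Z$ we set
\begin{equation}\label{def:delta}
\delta(\mb Z):=|\E\mb Z|+\E|\mb Z|^2 .
\end{equation}
If $\mb Y$ and $\mb X$ are \emph{independent}, then Taylor's formula gives $|\E f(\mb Y)-\E f(\mb X)|\le C_f\,\delta(\mb Y-\mb X)$. See Lemma \ref{lmm:indep}. Estimate \eqref{eq:goal} involves only the separate laws of the chain and the SDE, so we are free to make them independent.

Finally, we use this inequality twice. With $f=\mb g$ it closes a Gronwall inequality, which gives $\delta(\mb W(k)-\mb X(k\eta))\le C\eta$. With $f=\vp$ it turns this bound into \eqref{eq:goal}. See Theorem \ref{thm:main}, and Theorem \ref{thm:p} for $p<n$.

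No result of \cite{LL} is used. Besides Taylor's formula and Gronwall's inequality, we need only the rules of stochastic calculus and the fact that an SDE with locally Lipschitz coefficients has a unique solution up to explosion \cite[Chapter 1]{Hsu}. The second-order and long-time questions that are also studied in \cite{LL} are not addressed here.

\section{Preliminaries}

We begin with the matrix form of \eqref{eq:SGA}. For a $p\times p$ matrix $\mb S$, let $\mb U(\mb S)$ be the upper triangular matrix with entries $S_{jj}$ on the diagonal and $2S_{ij}$ for $i<j$. The map $\mb U$ is linear, and
\begin{equation}\label{eq:U}
\mb U(\mb S)+\mb U(\mb S)^T=2\mb S\qquad\text{if $\mb S$ is symmetric.}
\end{equation}
For $\bm\Lambda\in\R^{n\times n}$ and $\mb W\in\R^{n\times p}$, define
\begin{equation}\label{def:G}
\mb G(\bm\Lambda,\mb W):=\bm\Lambda\mb W-\mb W\,\mb U(\mb W^T\bm\Lambda\mb W),\qquad \mb g(\mb W):=\mb G(\mb A,\mb W).
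\end{equation}
This is the map $\mb G$ of \cite{LL}. Comparing columns, we see that \eqref{eq:SGA} is
\begin{equation}\label{eq:chain}
\mb W(k)=\mb W(k-1)+\eta\,\mb G\big(\mb x(k)\mb x(k)^T,\mb W(k-1)\big).
\end{equation}
Since $\mb G$ is linear in $\bm\Lambda$, we have $\E\,\mb G(\mb x\mb x^T,\mb W)=\mb g(\mb W)$ for each fixed $\mb W$.

\subsection{Notations and assumptions}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, which for matrices are those of Frobenius. Our only assumption on $\mb x$ is that $|\mb x|\le M$ almost surely, for some $M>0$. Fix $T>0$ and put
\[
R:=\sqrt{p+M^2T},\qquad \cB:=\{\mb W\in\R^{n\times p}:|\mb W|\le R\}.
\]
The ball $\cB$ contains $O(n\times p)$, on which $|\mb W|^2=p$.

Let $f$ be a $C^1$ map from $\R^{n\times p}$ to a Euclidean space. We denote by $\|f\|_*$ the least $\ell$ such that, in operator norm,
\[
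\|Df(\mb W)\|\le\ell,\qquad \|Df(\mb W)-Df(\mb W')\|\le\ell\,|\mb W-\mb W'|\qquad\text{for all }\mb W,\mb W'\in\cB .
\]
It is finite for every $C^2$ map. As $\cB$ is convex, $f$ is Lipschitz on $\cB$ with constant $\|f\|_*$.

Because $\mb G$ is a polynomial, there is a constant $L>0$ such that
\begin{equation}\label{eq:L}
\|\mb g\|_*\le L,\qquad |\mb G(\mb x\mb x^T,\mb W)|\le L\quad\text{whenever } |\mb x|\le M,\ \mb W\in\cB .
\end{equation}
Taking the expectation also gives $|\mb g|\le L$ on $\cB$. We take $L=12M^2R^3$, a value that is checked in Section \ref{sec:appendix}, and set
\[
\eta_1:=\frac{M^2}{2L^2}.
\]

\section{Diffusion approximation of the online PCA algorithm}\label{sec:diff}

\subsection{The Markov chain}

For a continuous test function $\vp$, let
\begin{equation}\label{def:uk}
u^k(\mb W_0):=\E\big[\vp(\mb W(k))\,\big|\,\mb W(0)=\mb W_0\big].
\end{equation}
This is the discrete semigroup $S^k\vp$ of \cite{LL}. In place of estimates on its derivatives, we need only a bound on the chain itself.

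\begin{lemma}[stability]\label{lmm:stability}
Let $\mb W(0)\in O(n\times p)$ and $0<\eta\le\eta_1$. Then almost surely $|\mb W(k)|^2\le p+M^2k\eta$ whenever $k\eta\le T$. In particular, $\mb W(k)\in\cB$ for these $k$.
\end{lemma}

\begin{proof}
Let $|\mb x|\le M$, and put $\mb S=\mb W^T\mb x\mb x^T\mb W$ and $\mb z=\mb W\mb W^T\mb x$. Since $\mb W^T\mb W$ is symmetric, \eqref{eq:U} gives $\tr(\mb W^T\mb W\,\mb U(\mb S))=\tr(\mb W^T\mb W\mb S)=|\mb z|^2$. Also $\tr\mb S=\langle\mb x,\mb z\rangle$. Hence
\[
\langle\mb W,\mb G(\mb x\mb x^T,\mb W)\rangle=\langle\mb x,\mb z\rangle-|\mb z|^2=\tfrac14|\mb x|^2-\big|\mb z-\tfrac12\mb x\big|^2\le\tfrac14M^2 .
\]
For $\mb W\in\cB$ it follows that
\[
|\mb W+\eta\,\mb G(\mb x\mb x^T,\mb W)|^2\le|\mb W|^2+\tfrac12\eta M^2+\eta^2L^2\le|\mb W|^2+\eta M^2 .
\]
The lemma follows by induction on $k$.
\end{proof}

\subsection{The diffusion approximation}

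In the rest of this section $p=n$.

\subsubsection{SDEs on the Stiefel manifold}

Define
\[
\cP_{\mb W}\mb V:=\tfrac12\mb W(\mb W^T\mb V-\mb V^T\mb W).
\]
For $\mb W\in O(n)$, this is the orthogonal projection of $\mb V$ onto the tangent space at $\mb W$. The SDEs of \cite{LL} are the Stratonovich equations
\begin{equation}\label{eq:SDE}
\dd\mb X=\big[\mb g(\mb X)+\eta\,\cP_{\mb X}\mb F(\mb X)\big]\dd t+\sqrt\eta\sum_{r,s}\cP_{\mb X}\mb H_{rs}(\mb X)\circ\dd B_{rs},\qquad \mb X(0)=\mb W_0\in O(n).
\end{equation}
Here the $B_{rs}$ are independent standard Brownian motions, and $\mb F$ and $\mb H_{rs}=(H_{ijrs})_{i,j}$ are arbitrary fixed matrix-valued functions. We take $\mb F\in C^1$ and $\mb H_{rs}\in C^2$. Their regularity is left implicit in \cite{LL}, where the proof applies the generator twice and so differentiates them more often. Rougher coefficients are covered in Remark \ref{rmk:rough}.

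With
\[
\bm\sigma_{rs}(\mb W):=\cP_{\mb W}\mb H_{rs}(\mb W),\qquad \mb b(\mb W):=\cP_{\mb W}\mb F(\mb W)+\frac12\sum_{r,s}D\bm\sigma_{rs}(\mb W)[\bm\sigma_{rs}(\mb W)],
\]
the It\^o form of \eqref{eq:SDE} is
\begin{equation}\label{eq:Ito}
\dd\mb X=\big[\mb g(\mb X)+\eta\,\mb b(\mb X)\big]\dd t+\sqrt\eta\sum_{r,s}\bm\sigma_{rs}(\mb X)\,\dd B_{rs}.
\end{equation}
Its coefficients are locally Lipschitz. By compactness, there is a constant $K$ such that
\begin{equation}\label{eq:K}
|\mb b|\le K,\qquad \sum_{r,s}|\bm\sigma_{rs}|^2\le K^2\qquad\text{on }O(n).
\end{equation}

The next lemma is an instance of the standard fact that tangent vector fields keep a Stratonovich SDE on a compact submanifold \cite[Chapter 1]{Hsu}. We include the proof.

\begin{lemma}[invariance]\label{lmm:invariance}
Equation \eqref{eq:SDE} has a unique solution. It exists for all $t\ge0$ and stays in $O(n)$.
\end{lemma}

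\begin{proof}
Let $\mb S=\mb W^T\mb A\mb W$. On $O(n)$ we have $\mb g(\mb W)=\mb W(\mb S-\mb U(\mb S))$, and $\mb S-\mb U(\mb S)$ is skew-symmetric by \eqref{eq:U}. Replace $\mb g$ by this expression in \eqref{eq:SDE}. Every vector field of the new equation has the form $\mb W\bm\Omega(\mb W)$ with $\bm\Omega$ skew-symmetric. By the Stratonovich product rule, its solution satisfies $\dd(\mb X\mb X^T)=\mb 0$. This solution therefore stays in $O(n)$, does not explode, and solves \eqref{eq:SDE}. Uniqueness holds because the coefficients of \eqref{eq:Ito} are locally Lipschitz.
\end{proof}

Let $\mathcal L$ be the generator of \eqref{eq:Ito}. As in \cite[(3.24)]{LL}, the solution of the backward Kolmogorov equation $\partial_tu=\mathcal Lu$, $u(\cdot,0)=\vp$, is
\begin{equation}\label{def:u}
u(\mb W_0,t):=\E\big[\vp(\mb X(t))\,\big|\,\mb X(0)=\mb W_0\big].
\end{equation}
Every classical solution on $O(n)$ is given by \eqref{def:u}, by It\^o's formula for $s\mapsto u(\mb X(s),t-s)$. We use only \eqref{def:u}.

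\subsubsection{First-order diffusion approximations}

Recall the quantity $\delta$ from \eqref{def:delta}.

\begin{lemma}[comparison of independent variables]\label{lmm:indep}
Let $\mb Y$ and $\mb X$ be independent random matrices with values in $\cB$, and let $\|f\|_*<\infty$. Then
\[
|\E f(\mb Y)-\E f(\mb X)|\le\|f\|_*\,\delta(\mb Y-\mb X).
\]
\end{lemma}

\begin{proof}
Let $\mb m=\E\mb X$, which lies in $\cB$. For $\mb V\in\cB$, Taylor's formula gives
\[
\big|f(\mb V)-f(\mb m)-Df(\mb m)[\mb V-\mb m]\big|\le\tfrac12\|f\|_*|\mb V-\mb m|^2 .
\]
Using this at $\mb V=\mb Y$ and $\mb V=\mb X$ and taking expectations, we get
\[
|\E f(\mb Y)-\E f(\mb X)|\le\|f\|_*\,|\E(\mb Y-\mb X)|+\tfrac12\|f\|_*\big(\E|\mb Y-\mb m|^2+\E|\mb X-\mb m|^2\big).
\]
By independence $\E\langle\mb Y-\mb m,\mb X-\mb m\rangle=0$, so the sum in the last parentheses equals $\E|\mb Y-\mb X|^2$.
\end{proof}

\begin{theorem}[first-order diffusion approximation]\label{thm:main}
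Fix $T>0$, and let $u^k$ and $u$ be given by \eqref{def:uk} and \eqref{def:u}. There is a constant $C=C(n,M,T,K)$ such that, for all $\eta\in(0,\eta_1]$ and all $\vp$ with $\|\vp\|_*<\infty$,
\[
\sup_{\mb W_0\in O(n),\ k\eta\le T}\big|u^k(\mb W_0)-u(\mb W_0,k\eta)\big|\le C\|\vp\|_*\,\eta .
\]
In particular, this holds for every $\vp\in C_b^4(\R^{n\times n})$.
\end{theorem}

\begin{proof}
Start the chain and the SDE at $\mb W_0$, and take the Brownian motions independent of the samples. For $0\le t\le T$, put
\[
\mb Y(t):=\mb W(\lfloor t/\eta\rfloor),\qquad \mb Z(t):=\mb Y(t)-\mb X(t),\qquad e(t):=\delta(\mb Z(t)).
\]
The processes $\mb Y$ and $\mb X$ are independent, and they stay in $\cB$ by Lemmas \ref{lmm:stability} and \ref{lmm:invariance}. In particular, $e$ is bounded and measurable.

Let $\bm\xi_j:=\mb G(\mb x(j)\mb x(j)^T,\mb W(j-1))-\mb g(\mb W(j-1))$ and $k=\lfloor t/\eta\rfloor$. Summing \eqref{eq:chain} and subtracting the integral form of \eqref{eq:Ito} gives
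\begin{equation}\label{eq:Z}
\mb Z(t)=\int_0^t\big[\mb g(\mb Y(\tau))-\mb g(\mb X(\tau))\big]\dd\tau+\mb N(t)-\bm\rho(t),
\end{equation}
where
\begin{align*}
\mb N(t)&:=\eta\sum_{j=1}^k\bm\xi_j-\sqrt\eta\sum_{r,s}\int_0^t\bm\sigma_{rs}(\mb X(\tau))\,\dd B_{rs}(\tau),\\
\bm\rho(t)&:=(t-k\eta)\,\mb g(\mb W(k))+\eta\int_0^t\mb b(\mb X(\tau))\,\dd\tau .
\end{align*}
Each $\bm\xi_j$ is a matrix of norm at most $L$ minus its conditional mean given the earlier samples. Hence the $\bm\xi_j$ are centered and orthogonal in $L^2$, with $\E|\bm\xi_j|^2\le L^2$. The two terms of $\mb N$ are independent, so It\^o's isometry and \eqref{eq:K} give
\[
\E\mb N(t)=\mb 0,\qquad \E|\mb N(t)|^2\le\eta T(L^2+K^2),\qquad |\bm\rho(t)|\le\eta(L+TK).
\]

Take the expectation of \eqref{eq:Z} and apply Lemma \ref{lmm:indep} with $f=\mb g$:
\[
|\E\mb Z(t)|\le L\int_0^te(\tau)\,\dd\tau+\eta(L+TK).
\]
Next, take the mean square of \eqref{eq:Z}, using the Cauchy--Schwarz inequality and the Lipschitz bound on $\mb g$:
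\[
\E|\mb Z(t)|^2\le3TL^2\int_0^t\E|\mb Z(\tau)|^2\,\dd\tau+3\eta T(L^2+K^2)+3\eta^2(L+TK)^2 .
\]
Adding the two inequalities yields
\[
e(t)\le(L+3TL^2)\int_0^te(\tau)\,\dd\tau+C_0\eta,
\]
where $C_0:=L+TK+3T(L^2+K^2)+3\eta_1(L+TK)^2$. By Gronwall's inequality, $e(t)\le C\eta$ on $[0,T]$, with $C:=C_0\exp(LT+3L^2T^2)$.

Finally, Lemma \ref{lmm:indep} with $f=\vp$ gives, for every $k$ with $k\eta\le T$,
\[
\big|u^k(\mb W_0)-u(\mb W_0,k\eta)\big|=\big|\E\vp(\mb Y(k\eta))-\E\vp(\mb X(k\eta))\big|\le\|\vp\|_*\,e(k\eta)\le C\|\vp\|_*\,\eta .
\]
The constant $C$ does not depend on $\mb W_0$, so the theorem follows.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 3.2]{LL}, where $n$, $\mb F$ and $\mb H$ are fixed and are omitted from the notation for the constants. As there, the threshold $\eta_1$ does not depend on $\vp$, $\mb F$ or $\mb H$.

\begin{remark}\label{rmk:rough}
Smoothness of $\mb F$ and $\mb H$ was used only to construct $\mb X$. The proof of Theorem \ref{thm:main} applies to any $O(n)$-valued weak solution of \eqref{eq:Ito} with measurable coefficients satisfying \eqref{eq:K}, even if they depend on $\eta$.
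\end{remark}

\begin{remark}
Lemma \ref{lmm:indep} fails without independence. If $X$ is a uniform random sign, $Y=(1-\varepsilon)X$ and $f(v)=v^2$, then $|\E f(Y)-\E f(X)|=2\varepsilon-\varepsilon^2$, whereas $\delta(Y-X)=\varepsilon^2$.
\end{remark}

\section{The case of $p<n$}

The family of SDEs for $p<n$ is given in \cite[Section 5]{LL}. It is \eqref{eq:SDE} with $n\times p$ matrices, with $\mb W_0\in O(n\times p)$, and with the projection
\[
\cP_{\mb W}\mb V:=\mb V-\tfrac12\mb W(\mb W^T\mb V+\mb V^T\mb W).
\]
Define $\mb b$ and $\bm\sigma_{rs}$ as before, and let $K$ satisfy \eqref{eq:K} on $O(n\times p)$.

\begin{theorem}[the case of $p<n$]\label{thm:p}
Lemma \ref{lmm:invariance} and Theorem \ref{thm:main} hold with $O(n\times p)$ in place of $O(n)$. The threshold $\eta_1$ depends only on $p$, $M$ and $T$, and the constant $C$ depends only on $p$, $M$, $T$ and $K$.
\end{theorem}

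\begin{proof}
For invariance we use a representation of tangent vectors familiar from optimization on the Stiefel manifold \cite{WY}. Put
\[
\bm\Omega(\mb W,\mb V):=\bm\Gamma\mb W^T-\mb W\bm\Gamma^T,\qquad \bm\Gamma:=\big(\mb I_n-\tfrac12\mb W\mb W^T\big)\mb V .
\]
This matrix is always skew-symmetric. If $\mb W^T\mb W=\mb I_p$, then $\bm\Gamma^T\mb W=\frac12\mb V^T\mb W$, and so $\bm\Omega(\mb W,\mb V)\mb W=\cP_{\mb W}\mb V$. For such $\mb W$, the matrix $\mb W^T\mb g(\mb W)$ is skew-symmetric by \eqref{eq:U}, so $\cP_{\mb W}\mb g(\mb W)=\mb g(\mb W)$.

Thus each vector field $\mb V(\mb W)$ of \eqref{eq:SDE} agrees on $O(n\times p)$ with $\bm\Omega(\mb W,\mb V(\mb W))\mb W$. After this replacement, the Stratonovich product rule gives $\dd(\mb X^T\mb X)=\mb 0$. The solution of the new equation therefore stays on $O(n\times p)$ for all time, and it is the unique solution of \eqref{eq:SDE}.

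The proofs of Lemma \ref{lmm:stability}, Lemma \ref{lmm:indep} and Theorem \ref{thm:main} make no other use of $p=n$. The constants in them involve only $M$, $T$, $K$ and $L=12M^2(p+M^2T)^{3/2}$.
\end{proof}

\section{Appendix}\label{sec:appendix}

We check that $L=12M^2R^3$ satisfies \eqref{eq:L}. Let $\bm\Lambda$ be $\mb x\mb x^T$ or $\mb A$, so that $|\bm\Lambda|\le M^2$. Write $\mb G(\bm\Lambda,\mb W)=\bm\Lambda\mb W-\mb c(\mb W,\mb W,\mb W)$ with the trilinear map
\[
\mb c(\mb W_1,\mb W_2,\mb W_3):=\mb W_1\mb U(\mb W_2^T\bm\Lambda\mb W_3).
\]
Since $|\mb U(\mb S)|\le2|\mb S|$, we have $|\mb c(\mb W_1,\mb W_2,\mb W_3)|\le2M^2|\mb W_1||\mb W_2||\mb W_3|$. Therefore, on $\cB$,
\[
|\mb G|\le M^2(R+2R^3),\qquad \|D_{\mb W}\mb G\|\le M^2(1+6R^2),\qquad \|D_{\mb W}^2\mb G\|\le12M^2R .
\]
As $R\ge1$, each of these is at most $12M^2R^3$.

\end{document}
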